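# A MEMORY THRESHOLD FOR REPLAY IN NONCONVEX DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online decision-focused learner can keep old feedback in a buffer and re-evaluate it at the current model. How large must that buffer be before it saves any feedback? We answer this question for finding an $\epsilon$-stationary point of the population loss. We assume i.i.d. records, a linear predictor, Lipschitz and smooth nonconvex losses, and a bounded initial gap. The dimension and the record length are polylogarithmic in $1/\epsilon$. Up to polylogarithmic factors, the worst-case answer is all or nothing. Storing and replaying $\epsilon^{-2}$ records suffices. Every streaming learner with fewer than $\epsilon^{-2}$ bits of memory needs $\epsilon^{-3}$ records, which is what gradient transport needs with no buffer at all. The lower bound allows unlimited computation, complete access to each arriving loss, and any encoding of the past. Its proof combines a memory lower bound for a chain of noisy parities with an embedding of that chain in a low-dimensional learning problem.

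## 1 INTRODUCTION

A retailer forecasts demand, places an order, and learns some days later what the order cost. Training the forecast on that cost is *decision-focused learning* (Wilder et al., 2019; Elmachtoub & Grigas, 2022). The resulting objective is usually nonconvex, so a natural goal is a model at which the expected cost has a small gradient (a *stationary point*).

Outcomes are scarce, and the learner may want to use each one several times. It can keep some of them (a *buffer*) and evaluate them again as the model changes (*replay*). It can also carry a gradient estimate forward by adding gradient differences (*gradient transport*). Anonymous (2027) combines these ideas for delayed feedback. In those experiments, re-evaluating a buffer of 50 records lowers decision loss by about 11% at about forty times the training cost. The accompanying theory concerns convex objectives and does not say what a buffer can achieve.

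How much must a learner remember to need less feedback? In low dimension, the two extremes are understood. Transport without a buffer needs about $\epsilon^{-3}$ records to reach gradient norm $\epsilon$. Storing everything needs about $\epsilon^{-2}$. One might expect a partial buffer, a coreset or a sketch to give an exponent between the two. We prove that, in the worst case, none does.

**Contributions.** All results concern i.i.d. records and linear predictors with Lipschitz, smooth losses and a bounded initial gap. Rates in this paragraph omit polylogarithmic factors. **(1) Rule out partial memory.** Every streaming learner with fewer than $\epsilon^{-2}$ bits needs $\epsilon^{-3}$ records, already with polylogarithmic dimension and record length. **(2) Locate the threshold.** In that setting the optimal number of records falls from $\epsilon^{-3}$ to $\epsilon^{-2}$ within a polylogarithmic range of memory sizes. **(3) Bound pointer chasing under weak signals.** The main tool shows that a chain of superposed parity signals of strength $\beta$ must be followed link by link unless memory approaches $\beta^{-2}$. It covers chains of nearly $1/\beta$ links that point in both directions.

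### 1.1 Related Work

**Delayed decision-focused learning.** Anonymous (2027), building on Arnold et al. (2019), poses the choice between reusing and recomputing buffered decisions. Capitaine et al. (2026) give regret bounds for online decision-focused learning, and Ryabchenko et al. (2026) limit capacity in delayed convex optimization. We limit everything retained from arrived outcomes.

**Nonconvex stationarity.** Gradient differences give the $\epsilon^{-3}$ rate (Nguyen et al., 2017; Fang et al., 2018), and uniform convergence gives $\epsilon^{-2}$ in low dimension (Mei et al., 2018). Arjevani et al. (2023) prove that $\epsilon^{-3}$ is optimal for gradient-query algorithms in polynomially large dimension; Peng et al. (2026) treat individually smooth finite sums. Those bounds restrict how a loss is queried. Our learner sees each loss in full, as in the global oracle model of Foster et al. (2019), and our instances are easy with enough memory.

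**Memory lower bounds.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many samples. Later work covers regression (Sharan et al., 2019) and convex optimization (Marsden et al., 2022). For a single $n$-bit parity with bias $\beta$, Garg et al. (2021) prove a memory bound of order $n^2/\beta$ against exponentially many samples. Our threshold requires the dependence $\beta^{-2}$ for an entire chain. We obtain it without the factor $n^2$ and for smaller sample sizes. We know of no earlier tight memory–sample tradeoff for nonconvex stationarity.

**Proof ingredients.** We adapt the decomposition of branching programs by the first excess in Fourier degree due to Forbes & Kelley (2018), which builds on Haramaty et al. (2018). Hiding a descending path in a landscape that otherwise flows back to its start goes back to Hirsch et al. (1989) and Vavasis (1993).

## 2 PROBLEM FORMULATION

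### 2.1 Decisions, Records and Stationarity

A *record* $z$ is a string of at most $b$ bits. A known *dictionary* assigns it features $x_z\in\mathbb R^p$ and a decision loss $\ell_z:\mathbb R\to\mathbb R$. The decision, its loss and the population loss are

$$w_z^\star(\theta)=\arg\min_w \tfrac12\big(w-\langle x_z,\theta\rangle\big)^2,\qquad F_z(\theta)=\ell_z(w_z^\star(\theta)),\qquad F(\theta)=\mathbb E_{z\sim\mathcal D}F_z(\theta). \tag{1}$$

The distribution $\mathcal D$ is unknown. The inner problem is solved exactly, so no difficulty comes from solver error. A model $\theta$ is *$\epsilon$-stationary* if $\|\nabla F(\theta)\|\le\epsilon$. Throughout, $L=\lceil\log_2(1/\epsilon)\rceil$, and $\widetilde\Theta$ hides powers of $L$.

### 2.2 Memory and Delay

An *$M$-bit learner* has at most $2^M$ states. When the $t$-th record arrives, it moves to a new state by an arbitrary randomized rule depending on $t$, its state and the whole record. Its model $\theta_t$ is a possibly randomized function of the new state. Computation is unrestricted, but a past record can be revisited only through the state.

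We count $T$ arrived records. A constant feedback delay $d$ turns this into $T+d$ rounds. Everything that depends on arrived outcomes counts as memory, including buffered records, cached gradients and optimizer moments.

## 3 TRANSPORT AND REPLAY ALGORITHMS

Which rates must a lower bound match? Two known methods supply them.

| Method | What is retained? | Records needed |
|---|---|---|
| Transport | Two models and one gradient estimate | $O(L\epsilon^{-3})$ |
| Full replay | Every record | $O(pL\epsilon^{-2})$ |

Table 1: The two extremes of memory use.

**Transport.** Algorithm 1 is a normalized recursive gradient method (Fang et al., 2018). It evaluates each record at most twice and then discards it.

**Algorithm 1** Transport without a buffer

1. Set $\theta=0$. Repeat steps 2–3 for at most $\lceil4/\epsilon\rceil+1$ epochs.
2. Set $g$ to the mean of $\nabla F_z(\theta)$ over the next $N$ records.
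3. Repeat $N$ times:
   - If $\|g\|\le\epsilon/2$, stop and keep $\theta$.
   - Set $\theta^-=\theta$, then $\theta=\theta^--g/(N\|g\|)$.
   - Read a new record $z$ and add $\nabla F_z(\theta)-\nabla F_z(\theta^-)$ to $g$.

**Full replay.** Store $N$ records. Starting at zero, take steps of length $\epsilon/4$ against their mean gradient until its norm is at most $\epsilon/2$.

## 4 THEORETICAL ANALYSIS

**Assumptions.** **A1: Independent feedback.** Records are i.i.d. from $\mathcal D$. **A2: Regular losses.** Every record has $\|x_z\|\le1$ and $|\ell_z'|\le1$, and $\ell_z'$ is 1-Lipschitz. **A3: Bounded gap.** $F(0)-\inf F\le1$. All constants below are absolute, and $\epsilon$ is smaller than an absolute constant. Appendix B contains the proofs.

**Can partial memory save feedback?** The main result says that it cannot in the worst case.

**Theorem 1 (Memory lower bound).** *There is a constant $C$ with the following property. For every small $\epsilon$, there are a dictionary with $p,b\le L^6$ and a finite family of distributions satisfying A1–A3 such that, whenever*

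$$M\le\epsilon^{-2}L^{-C}\qquad\text{and}\qquad T\le\epsilon^{-3}L^{-C},$$

*every $M$-bit learner fails on a uniformly random member of the family: with probability at least $1-\epsilon$, none of $\theta_1,\dots,\theta_T$ is $\epsilon$-stationary. This holds even if all of each record except one outcome bit is available to the learner in advance and at no memory cost.*

**Takeaway.** The theorem covers every buffer policy, optimizer and re-evaluation schedule. For example, with polylogarithmic precision, the frozen and fully re-evaluated methods of Anonymous (2027) use $(B+d+1)L^{O(1)}$ bits for buffer size $B$ and delay $d$. They cannot improve the worst-case exponent 3 until $B+d$ is about $\epsilon^{-2}$.

**Is the bound attained?** The following guarantees are standard; we include a proof to account for bits.

**Theorem 2 (Two upper bounds).** *Under A1–A3, each of the following returns an $\epsilon$-stationary point with probability at least $1-\epsilon$:*

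*(a) Algorithm 1, using $O(L\epsilon^{-3})$ records and $O(p\log(p/\epsilon))$ bits;*

*(b) full replay, using $N=O(pL\epsilon^{-2})$ records stored in $O(Nb)$ bits.*

Let $T^\star(\epsilon,M)$ be the least $T$ such that every dictionary with $p,b\le L^6$ admits an $M$-bit learner that succeeds after $T$ records, with probability at least $2/3$, on every instance satisfying A1–A3.

**Corollary 1 (Threshold).** *For a constant $C$,*

$$T^\star(\epsilon,M)=\begin{cases}\widetilde\Theta(\epsilon^{-3}),& L^C\le M\le\epsilon^{-2}L^{-C},\\[2pt] \widetilde\Theta(\epsilon^{-2}),& M\ge\epsilon^{-2}L^{C}.\end{cases}$$

**Takeaway.** In this class, memory improves the worst-case rate only when it can hold essentially the whole dataset that full replay needs.

**Why does partial memory fail?** Consider a chain of secret *keys* $s_1,\dots,s_K$, independent and uniform in $\{\pm1\}^n$, with public first key $s_0=(1,\dots,1)$. Write $\chi_X(v)=\prod_{a\in X}v_a$. Fix public sets $X_1,\dots,X_T\subseteq[n]$. Given the keys, the labels $y_t\in\{\pm1\}$ are independent, with

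$$\mathbb E[y_t\mid s]=\frac\beta4\sum_{j=0}^K a_{t,j},\qquad a_{t,j}=\chi_{X_t}(s_j)\,\alpha_{t,j}. \tag{2}$$

Here $\alpha_{t,j}\in[-1,1]$ is a public affine function of the entries of the neighboring keys $s_{j-1},s_{j+1}$, where these exist.

A learner that knows $s_j$ can cancel $\chi_{X_t}(s_j)$ and estimate the next key from about $\beta^{-2}$ labels. A learner that stores about $\beta^{-2}$ labels can reuse them for every link. The next result excludes substantial shortcuts between these strategies. Call the sets *$k$-separated* if $X_U=\triangle_{t\in U}X_t$ has more than $6k$ elements whenever $1\le|U|\le2k$.

**Proposition 1 (Following a weak chain).** *Let $k,K,\tau$ be positive integers and $T=K\tau$. Suppose the sets are $k$-separated, $8(K+1)T2^{-k}\le1$, and*

$$\beta^2\max\big\{M+2K^2k^2\log_2(T+1),\ n\tau\big\}\le54^{-2}. \tag{3}$$

*Then an $M$-bit learner reading the labels (2), whose rules may depend on all public data, guesses $s_K$ with probability at most*

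$$KTe^{-k/8}+8(K+1)T2^{-k}+2^{1-n}(T+1)^k(n+1)^{2k}.$$

**Takeaway.** The proof truncates the law of the memory state to degree $k$ in each signal separately. The truncated law can have negative entries, and its size is controlled by an induction over all ways of freezing signals. Treating all signals together is what handles the two-way links.

**Does stationarity require following the chain?** The following embedding makes it so.

**Proposition 2 (Embedding).** *There is a constant $c$ such that the following holds for all large $L$. Let $1\le m\le L$, $n=L^4$, $K=4\cdot2^m-4$ and $0<\beta\le1/(K+1)$. There are a dictionary satisfying A2 with $p,b\le L^6$ and, for each choice $s$ of keys, a distribution with population loss $F^s$ such that:*

1. *A record consists of a context and a label. The context is independent of $s$, contains a uniform set $X\subseteq[n]$, and determines the functions $\alpha_j$. The label has mean (2).*
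2. *$F^s(0)-\inf F^s\le\beta2^m$.*
3. *If $\|\nabla F^s(\theta)\|\le\beta L^{-c}$, then $s_K$ is the sign vector of $n$ fixed coordinates of $\theta$.*

**Takeaway.** The loss must fall by about $K\beta$ along the chain, yet each key may carry only signal strength $\beta$. We store accumulated descent in wells whose widths grow with their depths, merging them like the digits of a binary counter. This also lets $K$ keys share $O(\log K)$ blocks of coordinates.

## 5 CONCLUSION

For nonconvex linear prediction with polylogarithmic dimension and record length, the better of bufferless transport and full replay is minimax optimal, up to logarithmic factors, at every memory size above a polylogarithmic minimum. **Limitations and future work.** This is a worst-case statement about stationarity, and it does not conflict with the constant-factor gains observed for small buffers. The logarithmic factors are large. The hard losses are oscillatory, and their range grows with $1/\epsilon$. We do not determine the tradeoff for uniformly bounded losses, for large dimension, or for learners allowed several passes over external storage.

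## A NOTATION AND STANDARD INEQUALITIES

For a real function $f$ on a uniform Boolean cube, $\widehat f(S)$ is a Fourier coefficient and $f^{=k}$ is the degree-$k$ part. The noise operator $\mathrm T_\rho$ multiplies $f^{=k}$ by $\rho^k$. Equivalently, it averages $f$ over a $\rho$-correlated copy of its input. We use hypercontractivity in two forms (O'Donnell, 2014, Chapter 9).

- **(H1)** For $0<\rho\le1$, $\|\mathrm T_\rho f\|_2\le\|f\|_{1+\rho^2}$. In particular, $\|f^{=k}\|_2\le\rho^{-k}\|f\|_{1+\rho^2}$.
- **(H2)** If $f$ has degree at most $D$ and $q\ge2$, then $\|f\|_q\le(q-1)^{D/2}\|f\|_2$.

Let $Y$ be the Euclidean norm of a vector of polynomials of degree at most $D$. Minkowski's inequality and (H2) give $\|Y\|_4^2\le3^D\|Y\|_2^2$. Hölder's inequality gives $\|Y\|_2^3\le\|Y\|_1\|Y\|_4^2$. Hence:

- **(H3)** $\|Y\|_2\le3^D\|Y\|_1$.

Finally, a Euclidean martingale starting at zero, with increments of norm at most $c_i$, ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum_ic_i^2))$ (Pinelis, 1994).

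## B COMPLETE PROOFS

### B.1 Proof of Proposition 1

Put

$$\lambda=(kK)^{-1/2},\qquad\gamma=\beta/\lambda,\qquad A=\lambda^2M+2Kk\log_2(T+1).$$

Condition (3) implies

$$27\gamma\sqrt A\le\tfrac12,\qquad K\beta\le\tfrac12,\qquad 3n\tau\beta^2\le\tfrac14. \tag{4}$$

**Separating the signals.** Call $e=(t,j)$, with $1\le t\le T$ and $0\le j\le K$, a *slot*. Let $j(t)=\lceil t/\tau\rceil-1$. Given the keys, draw independent signs $\xi_e$ with the *true means* $\beta a_{t,j}$ if $j=j(t)$ and $\gamma a_{t,j}$ otherwise. Generate the $t$-th label with mean

$$\tfrac14\xi_{t,j(t)}+\tfrac14\operatorname{clip}\Big(\lambda\sum_{j\ne j(t)}\xi_{t,j}\Big), \tag{5}$$

where clipping is to $[-1,1]$.

Without clipping, this reproduces (2). The argument of the clip has magnitude at most $K$ and expectation in $[-\frac12,\frac12]$. By Hoeffding's inequality, it leaves $[-1,1]$ with probability at most $2e^{-k/8}$. Thus, for any keys, the label sequences (2) and (5) differ by at most $KTe^{-k/8}$ in total variation. We use (5) from now on.

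Order the slots lexicographically. A machine reads their signs one at a time. Its state consists of the learner's state and the signs already read in the current round. After the last sign of a round, it draws the label, updates the learner, and discards the signs. If the signs have arbitrary means $\mu_e\in[-1,1]$, its state law is a row vector satisfying

$$P_e(\mu)=P_{e-1}(\mu)(\mathsf A_e+\mu_e\mathsf B_e).$$

The matrices $\mathsf A_e\pm\mathsf B_e$ are stochastic and do not depend on the keys. So $P_e$ is a multilinear polynomial in $\mu$, and multiplication by $\mathsf A_e+\mu_e\mathsf B_e$ or by $\mathsf B_e$ does not increase the $\ell_1$ norm.

**Truncated laws.** Define $2K$ disjoint groups of slots:

$$\mathsf H_j=\{(t,j):t\le j\tau\}\quad(1\le j\le K),\qquad\mathsf O_j=\{(t,j):j(t)=j\}\quad(0\le j<K).$$

We call these *hidden* and *open* groups, and put $\mathsf H_0=\emptyset$. Some slots belong to no group.

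A *configuration* declares each group either live or frozen. It assigns a fixed sign, independent of the keys, to each slot in a frozen group. Substitute these signs for the frozen variables, and substitute true means for all others.

- Let $\bar P_e$ be the result of this substitution in $P_e$. It is a probability vector.
- Let $Q_e$ be the result if we first delete every monomial containing more than $k$ variables from any one live group.

**Lemma 1.** *For every configuration and every slot $e$,*

$$\mathbb E_s\|Q_e-\bar P_e\|_1\le8\cdot2^{-k}\cdot\#\{\text{slots up to }e\}.$$

*In particular, $\mathbb E_s\|Q_e\|_1\le2$.*

*Proof.* We use induction on $e$, simultaneously over all configurations. Before the first slot, $Q=\bar P$. If $e$ is in no live group, $Q_e$ and $\bar P_e$ obey the same recursion, and their distance does not increase.

Suppose that $e$ lies in a live group $G$. The newly deleted monomials are those that contain $\mu_e$ and exactly $k$ earlier variables of $G$. Hence

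$$Q_e=Q_{e-1}(\mathsf A_e+\mu_e\mathsf B_e)-\mu_eR\,\mathsf B_e,$$

where $R$ is the part of $Q_{e-1}$ of degree exactly $k$ in $G$. It suffices to prove $\mathbb E_s\|R\|_1\le8\cdot2^{-k}$.

Let $f(\xi,s)$ be $Q_{e-1}$ for the configuration in which $G$ is also frozen, with signs $\xi$. Multilinearity and the induction hypothesis give

$$R=\sum_{|S|=k}\widehat f(S,s)\prod_{e'\in S}\mu_{e'},\qquad\mathbb E_s\|f(\xi,s)\|_1\le2\quad\text{for every }\xi. \tag{6}$$

Here $S$ ranges over sets of earlier slots in $G$, the $\mu_{e'}$ are true means, and Fourier coefficients are taken in $\xi$.

*Case 1: $G=\mathsf O_j$.* We have $R=\mathbb E_\xi[f(\xi,s)\Phi_s(\xi)]$, where

$$\Phi_s(\xi)=\sum_{|S|=k}\prod_{e'\in S}\mu_{e'}\xi_{e'},\qquad\|\Phi_s\|_2^2\le(\tau\beta^2)^k.$$

The polynomial $\Phi_s$ depends on at most three keys, so there are at most $2^{3n}$ possibilities for it. Applying (H2) with $q=3n$, and then (4) and (6), gives

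$$\mathbb E_s\|R\|_1\le2\,\mathbb E_\xi\max_s|\Phi_s(\xi)|\le4(3n\tau\beta^2)^{k/2}\le4\cdot2^{-k}.$$

*Case 2: $G=\mathsf H_j$.* Now $e=(t,j)$ with $t\le j\tau$. Fix all keys except $v=s_j$.

Outside $G$, the only earlier slots whose true means depend on $v$ have second index $j-1$ or $j+1$. They lie in $\mathsf H_{j-1}$, $\mathsf O_{j-1}$ or $\mathsf H_{j+1}$. Each of these groups is frozen or truncated at degree $k$, and its means are affine in $v$. Therefore $f$ has degree at most $3k$ in $v$.

Identify $S$ with its set of round indices. For each machine state $i$,

$$R_i=\gamma^k\sum_{|S|=k}\widehat f_i(S,s)\,\chi_{X_S}(v)\prod_{t'\in S}\alpha_{t',j}.$$

The factors $\alpha_{t',j}$ do not depend on $v$. For $S\ne S'$, the product $\widehat f_i(S,s)\widehat f_i(S',s)$ has degree at most $6k$ in $v$, whereas $|X_{S\triangle S'}|>6k$. The summands are therefore orthogonal in $L_2(v)$. By Cauchy–Schwarz and (H3),

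$$\mathbb E_v|R_i|\le\gamma^k\Big(\mathbb E_v\sum_{|S|=k}\widehat f_i(S,s)^2\Big)^{1/2}\le(27\gamma)^k\,\mathbb E_v\|f_i^{=k}(\cdot,s)\|_2. \tag{7}$$

We next prove the following crude bound, valid for all keys:

$$\sum_i\|f_i(\cdot,s)\|_2\le2^A. \tag{8}$$

Expand $f$ in the variables of the other live groups. At most $(T+1)^{2Kk}$ monomials survive truncation, and each has value in $[-1,1]$. Each coefficient is a signed average of genuine state laws in which all signs outside $G$ are fixed. By the triangle inequality, it suffices to bound the left side of (8) by $2^{\lambda^2M}$ for such a law.

In that law, the signs stored from the current round are fixed, so at most $2^M$ states occur. The signs of $G$ enter (5) inside the clip. An earlier label thus has mean $b_{t'}+c_{t'}\xi_{t',j}$, with $|b_{t'}|\le\frac12$ and $0\le c_{t'}\le\lambda/4$. We can generate it by first drawing a $\lambda$-correlated copy $\xi'$ of $\xi_{t',j}$ and then using mean $b_{t'}+(c_{t'}/\lambda)\xi'$.

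Consequently, the probability of state $i$ is $\mathrm T_\lambda g_i$, for functions $g_i\ge0$ with $\sum_ig_i=1$. By (H1) and concavity,

$$\sum_i\|\mathrm T_\lambda g_i\|_2\le\sum_i(\mathbb Eg_i)^{1/(1+\lambda^2)}\le2^{\lambda^2M}.$$

This proves (8).

Take $\rho=A^{-1/2}$ and $\vartheta=2\rho^2/(1+\rho^2)\le2/A$. By (H1) and interpolation,

$$\|f_i^{=k}\|_2\le\rho^{-k}\|f_i\|_1^{1-\vartheta}\|f_i\|_2^{\vartheta}.$$

Sum over $i$, average over the keys, and apply Hölder's inequality with (6) and (8). Together with (7) and (4), this gives

$$\mathbb E_s\|R\|_1\le(27\gamma\sqrt A)^k\,2^{1-\vartheta}\,2^{A\vartheta}\le8\cdot2^{-k}.\qquad\square$$

**The last key.** Make every group live, and let $Q$ be the final truncated law. Fix all keys except $v=s_K$. Only $\mathsf H_K$, $\mathsf H_{K-1}$ and $\mathsf O_{K-1}$ involve $v$. Each $Q_i$ is therefore a combination of characters $\chi_{X_S}\chi_U$ with $|S|\le k$ and $|U|\le2k$.

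There are at most $D=(T+1)^k(n+1)^{2k}$ such characters. Each Fourier coefficient has magnitude at most $\mathbb E_v|Q_i|$, so $\max_v|Q_i|\le D\,\mathbb E_v|Q_i|$. The probability of guessing $s_K$ under (5) is at most

$$\mathbb E_s\|Q-\bar P\|_1+2^{-n}D\,\mathbb E_s\|Q\|_1.$$

Lemma 1 and the total variation bound for (5) complete the proof. $\square$

### B.2 A Landscape That Reveals the Last Key

We use the parameters of Proposition 2 and put $k=L^2$. The parameter vector consists of a scalar *clock* $u$ and several blocks of $n$ coordinates (*registers*). We call the chain indices $0,\dots,K$ *nodes*.

**Scales.** Define sequences by

$$E_0=(0),\qquad E_i=(i,E_{i-1},i,E_{i-1},i).$$

The sequence $E_m$ has $K+1$ entries $i_0,\dots,i_K$, called *levels*. Consecutive entries differ by one. Put $i_{K+1}=i_{K+2}=m$ and $\Lambda_j=2^{i_j}$. Induction gives two facts:

- The sum of $2^{i_j}$ over a copy of $E_i$ is $(3i+1)2^i$.
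- Every maximal run of entries at most $i$ in $E_m$ is a copy of $E_i$.

For $j\le K$, let $j^+$ be the first later index of level at least $i_j$. Its level is $i_j$ or $i_j+1$. Define

$$C_j=3\Lambda_j+\sum_{l:\,l^+=j}C_l.$$

Unrolling this recursion sums $3\Lambda_l$ over distinct nodes within one copy of $E_{i_j}$. Hence $3\Lambda_j\le C_j=O(L\Lambda_j)$. The nodes from $j$ to $j^+$ also have total scale $O(L\Lambda_j)$.

**Clock profiles.** Put $u_j=\sum_{l<j}\Lambda_l$. Let $\kappa$ be the density of a sum $Y$ of $k$ independent uniform variables on $[-\frac1{8k},\frac1{8k}]$, so that $\kappa\le4k$. Let $\sigma_j$ be the distribution function of $u_j+\Lambda_jY$. It rises from zero to one on

$$Z_j=[u_j-\Lambda_j/8,\ u_j+\Lambda_j/8].$$

These intervals are disjoint. Define

$$\omega_j=\sigma_j-\sigma_{j+1},\qquad\Omega_j(u)=\frac1{\Lambda_j}\int_{-\infty}^u\omega_j,$$

$$c_j=C_j(\Omega_j-\Omega_{j^+})\quad(0\le j\le K),\qquad h_j=L^{-3}\Lambda_j(\omega_{j-1}+\omega_j)\quad(1\le j\le K),$$

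and put $h_0=h_{K+1}=0$.

Each $\Omega_j$ rises from zero to one. On $Z_{j+1}$ we have $\Omega_j\ge3/4$ and $\Omega_{j+1}\le1/8$, so $c_j\ge0$. Thus $c_j$ fills during node $j$'s interval and empties during that of $j^+$.

Write $g_j=C_j\omega_j/\Lambda_j$. The definitions give

$$c_j'\le g_j,\qquad\sum_jg_j+\sum_j|c_j'|=O(L),\qquad\sum_j|h_j'|=O(1/L). \tag{9}$$

The recursion for $C_j$ gives $\sum_jc_j=\sum_{j\le K}3\Lambda_j\Omega_j-C_K\Omega_{K+1}$. In particular,

$$\sum_jc_j'(u)=3\qquad\text{for }u\in[\tfrac14 2^m,\ u_K+\tfrac34 2^m]. \tag{10}$$

Extend $c_j$ and $h_j$ periodically with period $\Pi=u_{K+2}+2^m$. Their supports fit within one common period.

**Registers.** Provide three registers for each level $0,\dots,m$. Assign them cyclically to the nodes $j\ge1$ of that level, and denote the assignment by $r(j)$. For a register $r$ of level $i$, put $\Lambda_r=2^i$ and

$$v_{r,a}=\sin(\theta_{r,a}/\Lambda_r).$$

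Node 0 uses a virtual register of level $m$, which has no parameters and satisfies $v_{r(0),a}\equiv1$. The dimension is $p=1+3(m+1)n\le L^6$. Define

$$q_{j,a}=\frac{1+s_{j,a}v_{r(j),a}}2,\qquad\phi_j=\prod_aq_{j,a},\qquad\psi_j=\frac1n\sum_aq_{j,a},$$

$$V=\sum_{j=0}^KV_j,\qquad V_j=\phi_j\big(c_j(u)+h_j(u)\psi_{j-1}+h_{j+1}(u)\psi_{j+1}\big). \tag{11}$$

The variables $q_{j,a}$ occur only with the coefficients $c_j,h_j,h_{j+1}$. These are supported between the start of $Z_{j-1}$ and the end of $Z_{j^++1}$. The next node of the same level has index at least $j^+$, and nodes of equal level are at least two indices apart. So the next user of register $r(j)$ has index at least $j^++4$.

At any clock value, each register therefore enters $V$ through at most one node. Moreover, $V$ is nondecreasing in every $q_{j,a}\in[0,1]$. All partial derivatives of $V$ with respect to the parameters are $O(L)$, and $0\le V=O(L2^m)$.

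**Barriers.** Give the clock the interval $[2^{m-1},\ u_K+2^{m-1}]$. Give each coordinate of register $r$ the interval with endpoints $\pm(\pi/2-2/n)\Lambda_r$. Let $\operatorname{hub}(x)=\int_0^x\min\{1,x'\}\,dx'$. Penalize a coordinate at distance $x$ from its interval by $(L^2/n)\operatorname{hub}(nx)$, and let $W$ be the sum of these penalties. Set

$$F^\circ=u+W-V.$$

Since $u+W\ge0$, we have $F^\circ(0)-\inf F^\circ=O(L^22^m)$.

**Lemma 2.** *If $\|\nabla F^\circ(\theta)\|\le L^{-12}$, then the sign vector of register $r(K)$ is $s_K$.*

*Proof.* A barrier has slope $L^2$ at distances at least $1/n$, which exceeds all other partial derivatives. Every coordinate is therefore within $1/n$ of its interval. In particular, (10) applies, and $\cos(\theta_{r,a}/\Lambda_r)\ge1/(2n)$.

Call node $j\ge1$ *locked* if $s_{j,a}\theta_{r(j),a}\ge(\pi/2-2/n)\Lambda_j$ for every $a$. Call node 0 locked as well. A locked node has $q_{j,a}\ge1-n^{-2}$, and hence $\phi_j\ge1-1/n$. We claim that

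$$\frac{\partial V}{\partial q_{j,a}}\ge\frac{\Lambda_j}{4L^7}\ \text{ for all }a\quad\Longrightarrow\quad j\text{ is locked}. \tag{12}$$

Indeed, suppose coordinate $a$ violates the locking condition. Moving it in direction $s_{j,a}$ does not increase $W$. It increases $V$ at rate at least $\frac{\Lambda_j}{4L^7}\cdot\frac1{4n\Lambda_j}=L^{-11}/16$. This contradicts the gradient bound.

Call $j$ *active* if $\omega_j(u)>0$. There is one active node or two consecutive ones. We show that all active nodes are locked.

If $u<2^{m-1}$, only node 0 is active. Otherwise the clock barrier has nonnegative derivative, so (9) gives

$$\partial_uF^\circ\ge1-O(1/L)-\sum_jg_j\phi_j.$$

Some active $j$ must then satisfy $g_j\phi_j\ge1/4$. Both $\omega_j(u)$ and $\phi_j$ are consequently at least a constant times $1/L$. The function $\omega_j$ is $8k/\Lambda_j$-Lipschitz and nonnegative, which gives

$$\Omega_j(u)\ge\frac{\omega_j(u)^2}{16k}.$$

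Also, either $\Omega_{j^+}(u)=0$, or $u\in Z_{j+1}$ and $\Omega_j-\Omega_{j^+}\ge5/8$. In both cases, $c_j\phi_j$ is at least a constant times $L^{-5}\Lambda_j$. Since $\partial V/\partial q_{j,a}\ge c_j\phi_j$, implication (12) locks $j$.

Suppose another node $j'$ is active. Then $u\in Z_l$ for $l=\max\{j,j'\}$, and $h_l(u)=L^{-3}\Lambda_l$. The term $h_l\phi_j\psi_{j'}$ gives

$$\frac{\partial V}{\partial q_{j',a}}\ge\frac{h_l}{2n}\ge\frac{\Lambda_{j'}}{4L^7}.$$

So $j'$ is locked too.

Now write $c_j'=g_j-(g_j-c_j')$, where both terms $g_j$ and $g_j-c_j'$ are nonnegative. Since all active nodes are locked,

$$\sum_jc_j'\phi_j\ge\sum_jc_j'-\frac1n\sum_jg_j=3-O(L/n).$$

If $u\le u_K+2^{m-1}$, the clock barrier has nonpositive derivative. We would obtain $\partial_uF^\circ\le-1$, a contradiction. Hence $u>u_K+2^{m-1}$. There node $K$ is active, and therefore locked. $\square$

### B.3 Proof of Proposition 2

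It remains to realize the landscape with short records and losses of the form (1).

**Removing high frequencies.** Each profile $c_j,h_j,h_{j+1}$ has integral $O(L^2\Lambda_j^2)$ over one period. Its Fourier coefficients are therefore $O(L^2\Lambda_j^2/\Pi)$.

Its first or second derivative is a combination of at most four translates of $\kappa$, dilated by scales at least $\Lambda_j/4$, with weights $2^{O(L)}$. The Fourier transform of $\kappa$ at frequency $\zeta$ has magnitude at most $(8k/|\zeta|)^k$. Deleting all frequencies above $64k/\Lambda_j$ thus changes the profile and its derivative by at most $2^{O(L)-k}$.

Make these deletions in each $V_j$, and call the results $\widetilde V_j$ and $\widetilde V$. For large $L$,

$$\sup|V-\widetilde V|+\sup\|\nabla V-\nabla\widetilde V\|\le\tfrac12L^{-12}. \tag{13}$$

**A common random expansion.** Draw an index $\iota$ by making the following uniform choices:

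- a register $r$, possibly the virtual one;
- a set $X\subseteq[n]$;
- an option $o$, which is either empty or a coordinate of a register of level at least $\operatorname{level}(r)-1$;
- an integer $\nu\ge0$ with $2\pi\nu/\Pi\le64k/\Lambda_r$, and a phase $\varphi\in\{0,\pi/2\}$.

With $v_o=1$ for the empty option, put

$$e_\iota(\theta)=\Lambda_r\cos(2\pi\nu u/\Pi-\varphi)\;v_o\prod_{a\in X}v_{r,a}.$$

We expand (11) using

$$\phi_j=\mathbb E_X\Big[\chi_X(s_j)\prod_{a\in X}v_{r(j),a}\Big],\qquad\psi_l=\frac12+\frac1{2n}\sum_as_{l,a}v_{r(l),a}.$$

Each admissible value of $(r,o,\nu,\varphi)$ has probability at least $L^{-O(1)}\Lambda_r/\Pi$. Divide each Fourier coefficient by this probability and by $\Lambda_r$. The coefficient bound above then gives

$$\widetilde V_j=\Gamma\,\mathbb E_\iota\big[\chi_X(s_j)\,\alpha_j(\iota)\,e_\iota\big],\qquad|\alpha_j(\iota)|\le1, \tag{14}$$

where $\Gamma\ge L^5$ is a fixed power of $L$, independent of $m$ and $\beta$. The function $\alpha_j(\iota)$ vanishes unless $r=r(j)$, and it is affine in the neighboring keys.

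The function $e_\iota/\Lambda_r$ is a product of cosines of affine functions of $\theta$. For independent uniform signs $\varepsilon_a$,

$$\prod_a\cos t_a=\mathbb E\cos\Big(\sum_a\varepsilon_at_a\Big).$$

Consequently,

$$e_\iota(\theta)=\Lambda_r\,\mathbb E_\varepsilon\cos\big(\Gamma\langle x,\theta\rangle/\Lambda_r+\varphi'\big).$$

Here $x$ and $\varphi'$ are determined by $(\iota,\varepsilon)$, and $\|x\|\le(64k+n+2)/\Gamma\le1$.

**Records.** Put $\varrho=\beta/(8\Gamma^3)$. With probability $1/2$, draw the context $(\iota,\varepsilon)$ and a label $y$ with mean (2). Use the features $x$ and the loss

$$\ell_z(w)=-y\,\frac{\Lambda_r}{\Gamma^2}\cos\big(\Gamma w/\Lambda_r+\varphi'\big).$$

This loss satisfies A2. By (14), these records contribute $-\varrho\widetilde V$ to the population loss.

With the remaining probability, choose a uniform coordinate and use its unit vector as the features. The loss is $2p\varrho$ times that coordinate's contribution to $u+W$. It satisfies A2 because $\Gamma\ge L^5$. Attach an unused uniform set $X$ and an unbiased label, corresponding to $\alpha_j=0$.

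Every record has $O(n)\le L^6$ bits, and the dictionary does not depend on the keys. Property 1 holds, and

$$F^s=\varrho\,(u+W-\widetilde V).$$

The gap of $F^\circ$ and (13) give property 2. If $\|\nabla F^s\|\le\varrho L^{-12}/2$, then $\|\nabla F^\circ\|\le L^{-12}$, so Lemma 2 gives property 3. $\square$

### B.4 Proof of Theorem 1

Take $c$ from Proposition 2, and set

$$\beta=\epsilon L^c,\qquad n=L^4,\qquad k=L^2,\qquad\tau=\Big\lfloor\frac1{54^2n\beta^2}\Big\rfloor.$$

Let $m$ be the largest integer with $2^m\le1/(\beta L^3)$, and put $K=4\cdot2^m-4$ and $T_0=K\tau$. For small $\epsilon$, Proposition 2 applies. Its instances satisfy A1–A3, and every $\epsilon$-stationary point reveals $s_K$.

For a sufficiently large constant $C$, we have $\epsilon^{-3}L^{-C}\le T_0\le\epsilon^{-3}$. Moreover,

$$2\beta^2K^2k^2\log_2(T_0+1)=O(1/L).$$

So (3) holds with horizon $T_0$ whenever $M\le\epsilon^{-2}L^{-C}$. The condition $8(K+1)T_02^{-k}\le1$ also holds.

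Draw uniform keys, and condition on all contexts, which are independent of the keys. Each nonempty symmetric difference of the sets $X_t$ is uniform. The sets therefore fail to be $k$-separated with probability at most

$$(T_0+1)^{2k}(n+1)^{6k}2^{-n}=2^{O(L^3)-L^4}.$$

For any $t\le T_0$, apply Proposition 1 to the learner that keeps its state unchanged after record $t$ and reads its guess from $\theta_t$. The probability that $\theta_t$ is $\epsilon$-stationary is at most $2^{O(L)}e^{-L^2/8}$. A union bound over $t\le T_0$ gives total probability at most $\epsilon$. The learner's rules were allowed to depend on all contexts, which proves the last assertion. $\square$

### B.5 Proofs of Theorem 2 and Corollary 1

**Transport.** Take $N=\lceil C'L\epsilon^{-2}\rceil$. Round each stored vector to Euclidean accuracy $\epsilon^6$. All stored coordinates are polynomially bounded in $1/\epsilon$, so this uses $O(p\log(p/\epsilon))$ bits.

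Within an epoch, $g-\nabla F(\theta)$ is a martingale with at most $2N$ increments of norm $O(1/N)$, plus rounding error $O(N\epsilon^6)$. For large $C'$, the martingale inequality and a union bound show that $\|g-\nabla F(\theta)\|\le\epsilon/8$ at every test, with probability at least $1-\epsilon$.

On this event, each step decreases $F$ by at least

$$\frac{3\epsilon}{8N}-O(N^{-2}+\epsilon^6)\ge\frac{\epsilon}{4N}.$$

By A3, at most $4/\epsilon$ epochs can be completed. The algorithm therefore stops, and at that point $\|\nabla F(\theta)\|\le5\epsilon/8$.

**Full replay.** Apply the same concentration inequality on an $\epsilon/32$-net of the ball of radius $4/\epsilon+1$. The net has $e^{O(pL)}$ points, and all gradients are 1-Lipschitz. With $N=O(pL\epsilon^{-2})$ records, the empirical and population gradients differ by at most $\epsilon/8$ throughout the ball, with probability at least $1-\epsilon$.

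Each step of length $\epsilon/4$ then decreases $F$ by at least $\epsilon^2/16$. By A3, the path has length at most $4/\epsilon$, so it stays in the ball. It stops at an $\epsilon$-stationary point. This proves Theorem 2.

**The corollary.** Theorems 1 and 2 give every assertion except the lower bound $\epsilon^{-2}$ for large memory. For that standard bound, take $p=1$, $x_z=1$, and the two losses

$$\ell_\pm(w)=\tfrac12\big(\pm w+\operatorname{hub}(\operatorname{dist}(w,[-1,1]))\big).$$

Let the random sign have mean either $4\epsilon$ or $-4\epsilon$. Both instances satisfy A1–A3. Their $\epsilon$-stationary points lie on opposite sides of $[-1,1]$, so a successful learner distinguishes the two distributions. Their KL divergence is $O(\epsilon^2)$ per record. Pinsker's inequality therefore requires at least a constant times $\epsilon^{-2}$ records. $\square$
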